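\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,parskip}
\usepackage[margin=2.5cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\fl}[1]{\lfloor #1\rfloor}
\DeclareMathOperator{\LP}{LP}
\DeclareMathOperator{\opt}{opt}

\title{A sharp bound for the pooling problem with one pool\\ and a bounded number of inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Sharpening a theorem of Boland, Kalinowski and Rigterink, we show that the pooling problem with one pool, a fixed number $m\geqslant3$ of inputs, $n$ outputs and $q$ qualities reduces to $O(n^{m-1}q^{\fl{(m-1)/2}})$ linear programs, instead of $O(n^{m-1}q^{m-1})$. This is best possible if, as in their method, the linear programs are selected from the quality data alone. We also solve the entire problem with $O(n^{m-1}q^{\fl{(m-1)/2}}\log(nq))$ arithmetic operations. The dependence on $q$ becomes linear for small integer output capacities and for approximate solutions. In general, the exponent of $q$ has to grow with $m$ unless $\mathrm{FPT}=\mathrm{W}[1]$.

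\paragraph{Keywords} Pooling problem $\cdot$ Computational complexity $\cdot$ Arrangements of polytopes
\end{abstract}

\section{Introduction, motivation and problem statement}

In refineries, mines and feed mills, raw materials are often mixed in shared tanks before they are sent on to the final products. The pooling problem, introduced by Haverly~\cite{Haverly}, asks for a cheapest flow from the suppliers (inputs) through the tanks (pools) to the products (outputs) such that every product meets its quality specifications. Both the composition of a pool and the flows leaving it are variables, so the problem is nonconvex.

A single pool already makes the problem strongly NP-hard~\cite{AH}. Boland, Kalinowski and Rigterink~\cite{BKR}, and independently Haugland and Hendrix~\cite{HH}, proved that the single-pool problem is polynomially solvable when the number $m$ of inputs is fixed. For $n$ outputs and $q$ qualities, the main theorem of~\cite{BKR} reduces it to at most
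\begin{equation}\label{eq:old}
\sum_{i=0}^{m-1}\binom qi n^i=O(n^{m-1}q^{m-1})
\end{equation}
linear programs, each with about $nq$ constraints. In this paper, we halve the exponent of $q$ in~\eqref{eq:old} and prove that the resulting bound is tight. We then replace the linear programs by steps of logarithmic cost. For four inputs, for example, the order of $n^3q^3$ linear programs is replaced by $O(n^3q\log(nq))$ arithmetic operations in total.

\begin{table}[ht]
\centering
\caption{Notation for the problem with one pool}\label{tab:notation}
\medskip
\begin{tabular}{ll@{\qquad}ll}
\toprule
$i\in[m]$ & inputs & $a_i$, $b_j$, $C$ & capacity of input $i$, output $j$, the pool\\
$j\in[n]$ & outputs & $c_i$, $e_j$ & unit cost of $x_i$, $y_j$\\
$k\in[q]$ & qualities & $\lambda_{ik}$ & value of quality $k$ at input $i$\\
$x_i$ & flow from input $i$ & $\mu_{jk}$ & upper bound on quality $k$ at output $j$\\
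$y_j$ & flow to output $j$ & $p_k$ & value of quality $k$ in the pool\\
\bottomrule
\end{tabular}
\end{table}

We use the model of~\cite{BKR}, in which all flow passes through the pool. Table~\ref{tab:notation} lists the notation, where $[N]=\{1,\dots,N\}$. Each input and output meets only one arc, so its vertex and arc capacities are merged. All data are rational, capacities are nonnegative, and costs may have either sign. Put
\[
T(x)=x_1+\dots+x_m,\qquad X=\{x\in\reals^m:\ 0\leqslant x\leqslant a,\ T(x)\leqslant C\}.
\]
The problem is to minimize $c^\top x+e^\top y$ subject to
\begin{gather}
x\in X,\qquad 0\leqslant y\leqslant b,\qquad y_1+\dots+y_n=T(x),\label{eq:flow}\\
\sum_{i=1}^m\lambda_{ik}x_i=p_kT(x),\qquad p_ky_j\leqslant\mu_{jk}y_j\qquad(j\in[n],\ k\in[q]).\label{eq:blend}
\end{gather}
The zero flow is feasible, so the optimal value $\opt$ is at most $0$. To eliminate $p$, define the cones $K_j$ and the \emph{reachable set} $J(x)$ by
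\[
K_j=\Big\{x\in\reals^m:\ \sum_{i=1}^m\lambda_{ik}x_i\leqslant\mu_{jk}T(x)\text{ for all }k\in[q]\Big\},\qquad J(x)=\{j\in[n]:\ x\in K_j\}.
\]
Then~\eqref{eq:blend} says that $y_j=0$ for all $j\notin J(x)$. For $F\subseteq[n]$, let $Q(F)=X\cap\bigcap_{j\in F}K_j$. Let $\LP(F)$ be the linear program that minimizes the cost subject to~\eqref{eq:flow}, $x\in Q(F)$, and $y_j=0$ for $j\notin F$. All its feasible solutions are feasible for the pooling problem.

We call a family of subsets of $[n]$ \emph{universal} for the quality data $(\lambda,\mu)$ if, for all costs and capacities, it contains a set $F$ such that $\LP(F)$ has the value $\opt$. Let $\Delta=\{z\in\reals^m: z\geqslant0,\ T(z)=1\}$. A feasible flow with $x\neq0$ is feasible for $\LP(J(z))$, where $z=x/T(x)$. Hence every family containing the sets $J(z)$, $z\in\Delta$, is universal.

\section{Known and new complexity results}

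Table~\ref{tab:results} collects the results for one pool. The problem is polynomially solvable as soon as one of $m$, $n$ and $q$ is fixed. With arbitrarily many pools it is NP-hard even for two inputs, two outputs and one quality~\cite{Haugland}, and Dey and Gupte~\cite{DG} give an $n$-approximation. Further cases are surveyed in~\cite{Letsios}. For one pool and fixed $m$, we know of no published bound better than~\eqref{eq:old}.

\begin{table}[ht]
\centering
\caption{Results for one pool. In rows 4--8, $m\geqslant3$ is fixed and $d=m-1$.}\label{tab:results}
\medskip
\small
\begin{tabular}{rlll}
\toprule
\# & Case & Result & Reference\\
\midrule
1 & general & strongly NP-hard & \cite{AH}\\
2 & $n$ fixed & at most $2^n$ linear programs & see \cite{BKR}\\
3 & $q$ fixed & polynomial & \cite{AH}\\
4 & $m$ fixed & $O(n^dq^d)$ linear programs & \cite{BKR}; see also \cite{HH}\\
\midrule
5 & $m$ fixed & $O(n^dq^{\fl{d/2}})$ linear programs, tight for universal families & Theorems~\ref{thm:main}, \ref{thm:tight}\\
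6 & $m$ fixed & $O(n^dq^{\fl{d/2}}\log(nq))$ operations & Theorem~\ref{thm:main}\\
7 & integer $b_j$, sum $W$ & $O(n^mqW)$ operations & Theorem~\ref{thm:linear}\\
8 & approximation & scheme with running time linear in $q$ & Theorem~\ref{thm:linear}\\
9 & $m$ a parameter & exponent of $q$ unbounded unless $\mathrm{FPT}=\mathrm{W}[1]$ & Theorem~\ref{thm:hard}\\
\bottomrule
\end{tabular}
\end{table}

The bound~\eqref{eq:old} counts the cells formed by the $nq$ hyperplanes of the quality constraints, and it is shown in~\cite{BKR} that this count is exact in general position. However, many cells have the same reachable set. We therefore work with an arrangement of $n$ polyhedra, one for each output. Aronov, Bern and Eppstein~\cite{ABE} (see~\cite{AS}) showed that an arrangement of $n$ polytopes in $\reals^d$ with $M$ facets in total has worst-case complexity $\Theta(n^{\lceil d/2\rceil}M^{\fl{d/2}})$. Lemmas~\ref{lem:count} and~\ref{lem:many} are versions of this geometric fact for reachable sets. We prove them in full, because we need degenerate arrangements in the upper bound, and distinct sets and shared facet normals in the lower bound.

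\section{The pooling problem with one pool and a fixed number of inputs}

In this section, $m\geqslant3$ is fixed, $d=m-1$ and $nq\geqslant2$. Implied constants may depend on $m$, and running times count arithmetic operations and comparisons. We use three classical results.
\begin{itemize}
\item A $d$-polytope with at most $h$ facets has at most $2\binom{h}{\fl{d/2}}$ vertices. This follows from the upper bound theorem~\cite{McMullen}.
\item A linear program with a fixed number of variables and $h$ constraints can be solved in time $O(h)$~\cite{Megiddo}.
\item The vertices of a simple $d$-polytope given by $h$ inequalities, together with their incident facets, can be computed in time $O(h\log h+h^{\fl{d/2}})$~\cite{Chazelle}.
\end{itemize}

A \emph{system} consists of a nonempty polytope $P_0$ and polyhedra $P_1,\dots,P_n$ in $\reals^d$, each described by at most $h$ inequalities. We call $j$ the \emph{owner} of the inequalities of $P_j$, and we put $P(F)=P_0\cap\bigcap_{j\in F}P_j$. To remove degeneracies, we number all inequalities $1,2,\dots$ and relax the $\nu$-th one by $\eps^\nu$. This gives sets $P_j^\eps$ and $P^\eps(F)$. For all sufficiently small $\eps>0$, the following hold.
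\begin{itemize}
\item[(P1)] The inequalities that are tight at any one point have linearly independent normals. Indeed, each of the finitely many minimal dependences would force a nonzero polynomial in $\eps$ to vanish. Thus every nonempty $P^\eps(F)$ is a simple $d$-polytope. We \emph{label} its vertices and edges by their $d$ and $d-1$ tight inequalities.
\item[(P2)] The point at which $d$ given independent inequalities are tight is a polynomial function of $\eps$, so its slack in every other inequality has constant sign. Thus the labels and incidences used below do not depend on $\eps$, and every vertex has a limit as $\eps\to0$.
\end{itemize}
If the coefficients are integers of absolute value at most $M$, Cauchy's root bound shows that $\eps\leqslant1/(2+(d+1)!\,M^{d+1})$ suffices for (P1) and (P2). One may also treat $\eps$ symbolically, as in~\cite{EM}.

\begin{lemma}\label{lem:count}
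From the quality data one can compute, in polynomial time, a family of at most
\begin{equation}\label{eq:new}
2\binom{q+m}{\fl{d/2}}\sum_{i=0}^{d}2^i\binom ni
\end{equation}
sets that contains $J(z)$ for every $z\in\Delta$.
\end{lemma}

\begin{proof}
Identify the hyperplane $T(z)=1$ with $\reals^d$. Let $P_0=\Delta$, and describe $P_j$ by $\sum_i\lambda_{ik}z_i\leqslant\mu_{jk}$, $k\in[q]$. The left-hand sides do not depend on $j$, so every $P^\eps(B)$ has at most $q+m$ facets. For every $B\subseteq[n]$ with $|B|\leqslant d$, every vertex $v$ of $P^\eps(B)$ and every $B'\subseteq B$, put
\[
\{j\in[n]:\ v\in P_j^\eps\}\setminus B'
\]
into the family. Its size is at most~\eqref{eq:new}, and by (P2) it does not depend on $\eps$.

Let $z\in\Delta$ and $F=J(z)$. For small $\eps$, the bounded set $U=P^\eps(F)\setminus\bigcup_{j\in[n]\setminus F}P_j^\eps$ contains $z$. Let $v$ be the lexicographically smallest point of its closure. Call an inequality \emph{active} if it is tight at $v$ and its owner $j\in\{0,\dots,n\}$ satisfies $v\in P_j^\eps$. Inside a small ball around $v$, each $P_j^\eps$ is either empty or described by its active inequalities.

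Suppose that fewer than $d$ inequalities are active, and let $u\neq0$ be orthogonal to their normals. Near $v$, membership in $U$ is unchanged by small shifts along $\pm u$. So $v\pm tu$ lies in the closure of $U$ for small $t>0$, contradicting the choice of $v$. By (P1), there are therefore exactly $d$ active inequalities, and they are independent.

Let $B$ be the set of their owners in $[n]$. Then $v$ is a vertex of $P^\eps(B)$. For $j\in[n]\setminus B$, membership in $P_j^\eps$ is constant near $v$, so $j\in F$ if and only if $v\in P_j^\eps$. Hence $F$ is the set obtained from $B$, $v$ and $B'=B\setminus F$.
\end{proof}

To avoid solving a linear program for each set, we first locate an optimal solution. Let $H_0=\{x:T(x)=C\}$ and $H_i=\{x:x_i=a_i\}$ for $i\in[m]$. The \emph{skeleton} of a polytope is the union of its vertices and edges.

\begin{lemma}\label{lem:structure}
If $\opt<0$, then there are $F\subseteq[n]$, $i\in\{0,\dots,m\}$ and a solution $(x,y)$ of $\LP(F)$ with cost $\opt$ such that $x$ lies on the skeleton of $Q(F)\cap H_i$, or on a segment joining $0$ to a vertex of $Q(F)\cap H_i$.
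\end{lemma}

\begin{proof}
Take an optimal solution $(x^*,y)$ and put $F=J(x^*)$. Let $x$ be a vertex of the polytope $\{x'\in Q(F):T(x')=T(x^*)\}$ that minimizes the input cost. Then $(x,y)$ is optimal, and $x\neq0$ lies on the skeleton of $Q(F)$. If $x\in H_i$ for some $i$, we are done, because $Q(F)\cap H_i$ is a face of $Q(F)$.

Otherwise, scale $x$ up until it reaches a point $w$ beyond which it would leave $X$. Then $w\in H_i$ for some $i$. As the $K_j$ are cones, the line through $0$ and $x$ meets $Q(F)$ in the segment $[0,w]$, which has $x$ in its relative interior. This segment is therefore an edge of $Q(F)$, and $w$ is a vertex.
\end{proof}

The next lemma covers the skeletons of all $2^n$ polytopes $P(F)$ at once.

\begin{lemma}\label{lem:walk}
Given a system, let $V=n^dh^{\fl{d/2}}$. In time $O(V\log(nh))$ one can generate a sequence of $O(V)$ pairs $(\sigma,G)$, where $G\subseteq[n]$ and $\sigma\subseteq P(G)$ is a segment or a point, with the following properties.
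\begin{enumerate}
\item[(i)] The sets $G$ are produced from one another by $O(V)$ insertions and deletions in total.
\item[(ii)] For every $F\subseteq[n]$ and every point $w$ on the skeleton of $P(F)$, some pair has $w\in\sigma$ and $F\subseteq G$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider each $B\subseteq[n]$ with $|B|\leqslant d-1$ and $P^\eps(B)\neq\emptyset$. Compute the labelled vertices of $P^\eps(B)$, and obtain its edges by sorting the $(d-1)$-subsets of the labels. For each $j\in[n]\setminus B$, compute the labelled vertices of $P^\eps(B\cup\{j\})$. Call such a vertex a \emph{crossing} if exactly one inequality in its label is owned by $j$. By (P1), the crossings are precisely the points at which an edge of $P^\eps(B)$ enters or leaves some $P^\eps_j$. They are distinct from each other and from the vertices of $P^\eps(B)$. The other $d-1$ inequalities in the label of a crossing identify its edge.

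Sort the crossings along the edges. They cut the edges into $O(nh^{\fl{d/2}})$ closed \emph{pieces}. To a piece we assign the set $G$ of all $j\in[n]$ such that $P_j^\eps$ contains it. Two pieces meeting at a crossing have sets that differ in one known element, and pieces meeting at a vertex of $P^\eps(B)$ have equal sets. The graph of a polytope is connected, so depth-first search gives a walk that traverses every piece twice. We compute $G$ at the start of the walk in time $O(nh)$ and update it at the crossings. For each piece we report $G$ and the limit $\sigma$ of the piece as $\eps\to0$. Clearly $\sigma\subseteq P(G)$. There are $O(n^{d-1})$ sets $B$, which gives the time bound and (i).

For (ii), choose a hyperplane $H$ such that $w$ is a vertex of $P(F)\cap H$, and a linear function whose unique minimizer on $P(F)\cap H$ is $w$. Let $w_\eps$ be a vertex of $P^\eps(F)\cap H$ that minimizes this function. These polytopes decrease to $P(F)\cap H$ as $\eps\to0$, so $w_\eps\to w$ by compactness. The point $w_\eps$ lies on an edge of $P^\eps(F)$. Let $B\subseteq F$ be the set of owners in $[n]$ of the label of this edge. Then $|B|\leqslant d-1$, and the edge is a union of pieces of an edge of $P^\eps(B)$, all of which have $G\supseteq F$. By (P2), one of the finitely many pieces with $G\supseteq F$ contains $w_\eps$ for a sequence of values $\eps\to0$. Its limit contains $w$.
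\end{proof}

\begin{theorem}\label{thm:main}
For every fixed $m\geqslant3$, the pooling problem with one pool, $m$ inputs, $n$ outputs and $q$ qualities
\begin{enumerate}
\item[(a)] reduces in polynomial time to $O(n^{m-1}q^{\fl{(m-1)/2}})$ linear programs $\LP(F)$, where $F$ runs through a universal family of size at most~\eqref{eq:new}, and
\item[(b)] can be solved with $O(n^{m-1}q^{\fl{(m-1)/2}}\log(nq))$ arithmetic operations and comparisons.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) follows from Lemma~\ref{lem:count}. For (b), sort the outputs by their costs $e_j$. For $G\subseteq[n]$ and $0\leqslant t\leqslant b(G)=\sum_{j\in G}b_j$, let $g_G(t)$ be the least cost of distributing $t$ units among the outputs in $G$. It is attained by filling them in sorted order, and $g_G$ is convex. We keep a balanced binary tree on the sorted outputs, in which each node stores the sums of $b_j$ and of $e_jb_j$ over the members of $G$ below it. Inserting or deleting an output, computing a prefix sum, and evaluating $g_G$ then take logarithmic time.

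Given a segment in $Q(G)$, we can minimize $c^\top x+g_G(T(x))$ over its points with $T(x)\leqslant b(G)$ in logarithmic time. If $T$ is constant on the segment, it suffices to test the endpoints. Otherwise $c^\top x=\kappa T(x)+\kappa'$ on the segment, for some constants $\kappa,\kappa'$. The convex function $\kappa t+g_G(t)$ is minimal at
\[
t_0=\sum_{j\in G:\ e_j<-\kappa}b_j,
\]
so we take the admissible point, if there is one, for which $T(x)$ is closest to $t_0$.

For each $i\in\{0,\dots,m\}$ with $X\cap H_i\neq\emptyset$, identify $H_i$ with $\reals^d$ and apply Lemma~\ref{lem:walk} to $P_0=X\cap H_i$ and $P_j=K_j\cap H_i$. Here $h=O(q)$ and $P(F)=Q(F)\cap H_i$. For each pair $([v,w],G)$, minimize as above over the three segments $[v,w]$, $[0,v]$ and $[0,w]$. They lie in $Q(G)$, so every value found is the cost of a feasible solution. We keep the best point $x$, starting from $x=0$.

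If $\opt<0$, take $F$, $i$ and $x$ from Lemma~\ref{lem:structure}. If $x$ is on the skeleton of $P(F)$, then $x\in\sigma$ for a pair with $G\supseteq F$. Otherwise $x\in[0,w]$ for a vertex $w$ of $P(F)$, and $w\in\sigma$ for such a pair. Since $\sigma\subseteq P(G)\subseteq P(F)$, the vertex $w$ is an endpoint of $\sigma$. In both cases $x$ lies on a segment that is examined with a set $G\supseteq F$, so the value $\opt$ is found. Finally, we recover $y$ from the best point $x$ in time $O(nq)$ by computing $J(x)$ and filling its outputs in sorted order.
\end{proof}

We now show that the bound in (a) has the right order of magnitude.

\begin{lemma}\label{lem:necessary}
A universal family contains every nonempty set $J(z)$ with $z\in\Delta$ rational.
\end{lemma}

\begin{proof}
Let $F=J(z)$. Choose $a=|F|z$, $C=|F|$, $c=0$ and $b_j=1$ for all $j$. Let $e_j=-1$ for $j\in F$ and $e_j=0$ otherwise. The only optimal flow has $x=a$ and saturates exactly the outputs in $F$. It is feasible for $\LP(G)$ only if $F\subseteq G\subseteq J(a)=F$.
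\end{proof}

\begin{lemma}\label{lem:many}
Let $r=\fl{d/2}$, and let $s,h$ be positive integers. There are quality data with $m$ inputs, at most $2rs+1$ qualities and $dh+r\lceil\log_2s\rceil$ outputs for which the rational points of $\Delta$ have at least $h^ds^r$ distinct nonempty reachable sets.
\end{lemma}

\begin{proof}
We start in the plane. For $t\in\{0,\dots,s-1\}$, consider the two affine functions
\[
f_t^\pm(u,v)=2tu-v-t^2\pm\tfrac12(u-t).
\]
Their linear parts are independent. At $(t',t'^2)$ they take the values $-(t'-t)^2\pm\frac12(t'-t)$, which are zero for $t'=t$ and negative for all other integers $t'$. Hence, for a small rational $\delta>0$ and all $\alpha^+,\alpha^-\in[h]$, the point with $f_t^+=\alpha^+\delta$ and $f_t^-=\alpha^-\delta$ satisfies $f_{t'}^\pm<0$ for all $t'\neq t$.

For each sign and each $\alpha\in[h]$, create an output that requires $f^\pm_t\leqslant\alpha\delta$ for all $t$. For each of the $\lceil\log_2s\rceil$ binary positions, create an output that requires $f_t^+\leqslant0$ for all $t$ with a $1$ in this position. At the point given by $(t,\alpha^+,\alpha^-)$, an output of the first kind is reachable if and only if $\alpha\geqslant\alpha^\pm$. An output of the second kind is reachable if and only if $t$ has a $0$ in its position. So these $h^2s$ points have distinct nonempty reachable sets.

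Take $r$ copies of this construction on disjoint pairs of coordinates of $\reals^d$. If $d$ is odd, use the last coordinate $u$ for $h$ further outputs, which require $u\leqslant1,\dots,u\leqslant h$, and for the values $u\in[h]$. The product consists of $h^ds^r$ points with distinct reachable sets. Identify $\Delta$ affinely with a rational simplex that contains them. Each affine function becomes a quality, whose values $\lambda_{ik}$ are its values at the vertices of the simplex. An output that does not restrict quality $k$ receives the bound $\max_i\lambda_{ik}$.
\end{proof}

\begin{theorem}\label{thm:tight}
For all $m\geqslant3$, $q\geqslant m$ and $n\geqslant2m\log_2q$, there are quality data for which every universal family has at least $\fl{n/(2m)}^{m-1}\fl{q/m}^{\fl{(m-1)/2}}$ members.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:many} with $h=\fl{n/(2m)}$ and $s=\fl{q/m}$. This uses at most $q$ qualities and at most $n/2+m\log_2q\leqslant n$ outputs. Duplicate qualities and outputs to reach $q$ and $n$, and apply Lemma~\ref{lem:necessary}.
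\end{proof}

\begin{remark}
A condition of the form $n=\Omega(\log q)$ is needed, since there are only $2^n$ sets of outputs. Theorem~\ref{thm:tight} concerns methods that select the linear programs from the quality data, such as that of~\cite{BKR}. Arbitrary algorithms are the subject of Theorem~\ref{thm:hard}.
\end{remark}

\section{The pooling problem with one pool and many qualities}

We now ask when the exponent of $q$ can be made independent of $m$. Let $Y\subseteq X$ be a polytope of dimension at most $d=m-1$, and let $f$ be a linear function. Order points lexicographically by $(f(x),x_1,\dots,x_m)$. For $B\subseteq[n]$, let $x_B$ be the smallest point of $Y\cap Q(B)$, provided this set is nonempty. The points $x_B$ with $|B|\leqslant d$ are the \emph{candidates} for $(Y,f)$. The following use of Helly's theorem is standard; see~\cite{Amenta}.

\begin{lemma}\label{lem:helly}
If $Y\cap Q(F)\neq\emptyset$, then $x_F$ is a candidate.
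\end{lemma}

\begin{proof}
The set $Y^-$ of points of $Y$ that precede $x_F$ is convex. The sets $Y^-$ and $Y\cap K_j$, $j\in F$, have no common point. By Helly's theorem, the same holds for a subfamily of at most $d+1$ of them. It includes $Y^-$, because all the other sets contain $x_F$. Its remaining members give a set $B\subseteq F$ with $|B|\leqslant d$ and $x_B=x_F$.
\end{proof}

\begin{theorem}\label{thm:linear}
Let $m\geqslant3$ be fixed and $C>0$.
\begin{enumerate}
\item[(a)] If the output capacities are positive integers with sum $W$, the problem can be solved in time $O(n^mqW)$.
\item[(b)] Let $\rho$ be the ratio of $C$ to the smallest positive capacity. For $0<\delta<1$, a feasible solution of cost at most $(1-\delta)\opt$ can be found in time $O(n^mq(1+\delta^{-1}\log\rho))$.
\end{enumerate}
\end{theorem}

\begin{proof}
We may assume $\opt<0$. Each $Y$ below is a hyperplane section of $X$. A candidate $x$ is then found by $m+1$ linear programs in time $O(q)$. The set $J(x)$ and the best $y$, if one exists, are found in time $O(nq)$. Thus one pair $(Y,f)$ is processed in time $O(n^mq)$. Let $Y_t=\{x\in X:T(x)=t\}$. If $(x,y)$ is feasible and $T(x)=t$, then Lemma~\ref{lem:helly} with $F=J(x)$ shows that processing $(Y_t,c^\top x)$ yields a solution that is at least as good.

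(a) Process $(Y_t,c^\top x)$ for all $t\in[W]$, and $(X\cap H_i,\,c^\top x+e_jT(x))$ for all $i$ and $j$. These are $O(W)$ pairs. Choose $F$ such that $\LP(F)$ has value $\opt$, and an optimal solution $(x,y)$ of $\LP(F)$ with $x$ lexicographically smallest. If $y$ is integral, then $T(x)\in[W]$ and we are done.

Otherwise $0<y_j<b_j$ for some $j$, so $y_j$ can absorb any small change of $T(x)$. Then $x$ is the smallest point of $Q(F)$ in the order given by $c^\top x+e_jT(x)$, since a small step towards a smaller point would contradict the choice of $(x,y)$. So $x$ is a nonzero vertex of $Q(F)$, and hence lies in some $H_i$. By Lemma~\ref{lem:helly}, it is a candidate.

(b) An optimal solution $(x,y)$ cannot be scaled up, so it exhausts some positive capacity. Hence $C/\rho\leqslant T(x)\leqslant C$. Process $(Y_t,c^\top x)$ for $t=C(1-\delta)^\nu$, $\nu=0,\dots,\lceil\delta^{-1}\ln\rho\rceil$. One of these values lies between $(1-\delta)T(x)$ and $T(x)$. Scaling $(x,y)$ down to this total flow preserves feasibility and gives cost at most $(1-\delta)\opt$.
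\end{proof}

Finally, we show that no such bound is to be expected for exact solutions with general capacities. We reduce from the following \emph{selection problem}. The set $[N]$ is split into consecutive intervals $I_1,\dots,I_r$. We are given nonempty lists $S_i\subseteq\{0,1\}^{I_i}$ and a set $E$ of two-element subsets of $[N]$. The question is whether some $\beta\in\{0,1\}^N$ satisfies $\beta_\ell=\beta_{\ell'}$ for all $\{\ell,\ell'\}\in E$ and $\beta^i\in S_i$ for all $i$, where $\beta^i$ is the restriction of $\beta$ to $I_i$.

We build a polytope with few facets whose projection to the plane of total flow and cost has a vertex for each choice from the lists. This part is in the spirit of the deformed products with large shadows in~\cite{AZ}. Additional coordinates $\zeta_i$ make it expensive to claim both values of a bit.

Let $\eta=16^{-N-2}$. For a $0/1$ vector $\alpha$ indexed by an interval $I\subseteq[N]$, put
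\[
\omega(\alpha)=\sum_{\ell\in I}\eta^\ell\alpha_\ell,\qquad
\zeta(\alpha)=\sum_{\ell\in I}4^{-\ell}\alpha_\ell,\qquad
\gamma(\alpha)=\sum_{\ell\in I}\eta^\ell\alpha_\ell\Big(\frac{4^{-\ell}}2+\sum_{\ell'\in I,\ \ell'<\ell}4^{-\ell'}\alpha_{\ell'}\Big).
\]
For $S\subseteq S_i$, let $\Pi_i(S)\subseteq\reals^4$ be the convex hull of the \emph{generators}
\[
\big(\omega(\alpha),\ \zeta(\alpha),\ \gamma(\alpha)+\zeta(\alpha)\tau,\ \tau\big),\qquad\alpha\in S,\quad\tau\in\Big\{0,\ \sum_{\max I_i<\ell\leqslant N}\eta^\ell\Big\}.
\]
For a point $z=(\omega_i,\zeta_i,\gamma_i)_{i\in[r]}\in\reals^{3r}$, write
\[
\tau_i=\sum_{i'>i}\omega_{i'},\qquad z^i=(\omega_i,\zeta_i,\gamma_i,\tau_i),\qquad\Omega=\sum_i\omega_i,\qquad\Gamma=\sum_i\gamma_i.
\]
Let $Z=\{z: z^i\in\Pi_i(S_i)\text{ for all }i\}$. For $\ell\in I_i$ and $v\in\{0,1\}$, let
\[
Z_\ell^v=\big\{z\in Z:\ z^i\in\Pi_i(\{\alpha\in S_i:\alpha_\ell=v\})\big\}.
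\]
On $Z$, all coordinates are nonnegative, and $\Omega$, $\Gamma$ and $\sum_i\zeta_i$ are at most $1/3$.

For $\beta\in\{0,1\}^N$, let $z(\beta)$ be the point with $\omega_i=\omega(\beta^i)$, $\zeta_i=\zeta(\beta^i)$ and $\gamma_i=\gamma(\beta^i)+\zeta(\beta^i)\tau_i$. It has $\Omega=\omega(\beta)$ and $\Gamma=\gamma(\beta)$. If $\beta^i\in S_i$ for all $i$, then $z(\beta)\in Z_\ell^{\beta_\ell}$ for all $\ell$.

\begin{lemma}\label{lem:penalty}
Let $z\in Z$ and $\beta\in\{0,1\}^N$, and put $D=\Gamma-\gamma(\beta)-\zeta(\beta)(\Omega-\omega(\beta))$. Then
\begin{enumerate}
\item[(i)] $D\geqslant0$, and $D\geqslant\eta^{N+1}$ if $\beta^i\notin S_i$ for some $i$;
\item[(ii)] $D\geqslant32\eta^\ell$ if $z\in Z_\ell^0\cap Z_\ell^1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\pi_i=\sum_{i'\geqslant i}\zeta(\beta^{i'})$, and consider the following affine function of $z^i$:
\[
D_i=\gamma_i-\gamma(\beta^i)-\zeta(\beta^i)\tau_i-\pi_i\big(\omega_i-\omega(\beta^i)\big).
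\]
As functions of $z$, both $D$ and $\sum_iD_i$ vanish at $z(\beta)$, and they have the same linear part. So $D=\sum_iD_i$. At the generator given by $(\alpha,\tau)$,
\[
D_i=\big[\gamma(\alpha)-\pi_i\omega(\alpha)\big]-\big[\gamma(\beta^i)-\pi_i\omega(\beta^i)\big]+\big(\zeta(\alpha)-\zeta(\beta^i)\big)\tau .
\]
This is zero if $\alpha=\beta^i$. Otherwise, let $\ell$ be the first position in which $\alpha$ and $\beta^i$ differ, and expand the two brackets by positions. Earlier positions cancel, and position $\ell$ contributes
\[
\eta^\ell(\alpha_\ell-\beta_\ell)\Big(\frac{4^{-\ell}}2-\sum_{\ell'=\ell}^N4^{-\ell'}\beta_{\ell'}\Big)\geqslant\frac{4^{-\ell}\eta^\ell}6 .
\]
The later positions and the term with $\tau$ together have absolute value at most $\sum_{\ell'>\ell}\eta^{\ell'}\leqslant2\eta^{\ell+1}$. Hence at this generator
\begin{equation}\label{eq:generator}
D_i\geqslant4^{-N}\eta^\ell/8\geqslant\eta^{N+1}.
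\end{equation}
Taking convex combinations proves (i).

For (ii), let $\ell\in I_i$. For each $v\in\{0,1\}$, write $z^i$ as a convex combination of generators with $\alpha_\ell=v$. Let $w_v$ be the total weight of those for which $\alpha$ differs from $\beta^i$ before position $\ell$. Put $u=\sum_{\ell'\in I_i,\,\ell'<\ell}4^{-\ell'}\beta_{\ell'}$. Since all values of $\zeta$ lie in $[0,1/3]$, the two combinations give
\[
u+4^{-\ell}-\frac{w_1}3\ \leqslant\ \zeta_i\ \leqslant\ u+\frac{4^{-\ell}}3+\frac{w_0}3 .
\]
So $\max\{w_0,w_1\}\geqslant4^{-\ell}\geqslant4^{-N}$. By~\eqref{eq:generator}, $D\geqslant D_i\geqslant16^{-N}\eta^{\ell-1}/8=32\eta^\ell$.
\end{proof}

\begin{lemma}\label{lem:reduction}
The selection problem reduces in polynomial time to a pooling problem with one pool, $3r+2$ inputs and $O(N^2)$ outputs, in which every number has $O(N^2)$ bits.
\end{lemma}

\begin{proof}
For $z\in Z$, let $x(z)=\big(z,\ 1-\sum_i(\zeta_i+\gamma_i),\ 1\big)\in[0,1]^{3r+2}$, so that $T(x(z))=2+\Omega$. Give every input capacity $1$ and the pool capacity $3$. Choose $c$ so that $c^\top x(z)=\Gamma-\Omega-4$.

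An output with \emph{region} $Z'\subseteq Z$ is one that is reachable from a nonzero $x\geqslant0$ exactly when $x=\theta x(z)$ with $\theta>0$ and $z\in Z'$. To realize it, we homogenize a linear description of $\{x(z):z\in Z'\}$. Each resulting inequality $\sum_i\lambda_{ik}x_i\leqslant0$ becomes a quality $k$, with bound $0$ at this output and $\max_i\lambda_{ik}$ at all others. Our regions are defined by convex hulls in $\reals^4$ of points whose coordinates have $O(N^2)$ bits. So this takes polynomial time and produces numbers with $O(N^2)$ bits.

Create an output with region $Z$ and capacity $2$, and for each $\ell\in[N]$ an output with region $Z_\ell^1$ and capacity $\eta^\ell$. These have cost zero. Next consider
\[
R(\beta)=\gamma(\beta)+\sum_{\ell=1}^N\eta^\ell(1-\beta_\ell)+\eta^{N+1}\sum_{\{\ell,\ell'\}\in E}\big(\beta_\ell\beta_{\ell'}+(1-\beta_\ell)(1-\beta_{\ell'})\big).
\]
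After expanding $\gamma(\beta)$, this is a sum of at most $2N^2$ terms. Each is a positive coefficient times one or two factors of the form $\beta_\ell$ or $1-\beta_\ell$. For each term, create a \emph{paying} output of capacity $\eta^{N+2}$, priced so that saturating it earns the coefficient. Its region is the intersection of the sets $Z_\ell^1$ for its factors $\beta_\ell$ and $Z_\ell^0$ for its factors $1-\beta_\ell$. The paying outputs have total capacity $\xi\leqslant2N^2\eta^{N+2}<\eta^{N+1}$.

Let $\Phi=-4-\sum_{\ell=1}^N\eta^\ell-|E|\eta^{N+1}$, and let $\nu(\beta)$ be the number of pairs in $E$ on which $\beta$ is not constant. Then
\begin{equation}\label{eq:balance}
\gamma(\beta)-\omega(\beta)-4-R(\beta)=\Phi+\nu(\beta)\eta^{N+1}.
\end{equation}
We claim that the selection problem has a solution if and only if $\opt\leqslant\Phi$.

Given a solution $\beta$, take $x=x(z(\beta))$. Saturate the paying outputs whose terms are nonzero at $\beta$, and send the rest of the $2+\omega(\beta)$ units to the reachable outputs of cost zero. By~\eqref{eq:balance}, the cost is $\Phi$.

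Conversely, take a feasible flow of cost at most $\Phi$. It is nonzero, so $x=\theta x(z)$ with $z\in Z$ and $0<\theta\leqslant1$. Define $\beta_\ell=1$ if $z\in Z_\ell^1$ and $\beta_\ell=0$ otherwise. The capacities of the reachable outputs give $\theta(2+\Omega)\leqslant2+\omega(\beta)+\xi$, and hence $\Omega-\omega(\beta)\leqslant\xi+3(1-\theta)$. With $D$ as in Lemma~\ref{lem:penalty},
\begin{align*}
c^\top x=\theta(\Gamma-\Omega-4)&\geqslant\Gamma-\Omega-4+3(1-\theta)\\
&=\gamma(\beta)-\omega(\beta)-4+D-\big(1-\zeta(\beta)\big)\big(\Omega-\omega(\beta)\big)+3(1-\theta)\\
&\geqslant\gamma(\beta)-\omega(\beta)-4+D-\xi .
\end{align*}
The earnings are at most $R(\beta)+R'$, where $R'$ is the sum of the coefficients of the reachable paying outputs whose terms vanish at $\beta$. By~\eqref{eq:balance},
\begin{equation}\label{eq:sound}
\nu(\beta)\eta^{N+1}+D\leqslant R'+\xi .
\end{equation}
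Every term counted in $R'$ has a factor $1-\beta_\ell$ with $z\in Z_\ell^0\cap Z_\ell^1$. Suppose that $z\in Z_\ell^0\cap Z_\ell^1$ for some $\ell$, and take the smallest such $\ell$. Then $R'+\xi\leqslant2\eta^\ell+(|E|+1)\eta^{N+1}\leqslant3\eta^\ell$, and~\eqref{eq:sound} contradicts Lemma~\ref{lem:penalty}(ii). Thus $R'=0$, and~\eqref{eq:sound} gives $\nu(\beta)=0$ and $D<\eta^{N+1}$. By Lemma~\ref{lem:penalty}(i), $\beta$ is a solution.
\end{proof}

\begin{theorem}\label{thm:hard}
Let $\varphi$ denote the largest bit length of a number in the instance. Unless $\mathrm{FPT}=\mathrm{W}[1]$, no algorithm solves the pooling problem with one pool in $f(m)\,(n\varphi)^{f(m)}\,q^{c_0}$ bit operations, for any computable function $f$ and any constant $c_0$.
\end{theorem}

\begin{proof}
Deciding whether a simple graph on $M$ vertices has a clique of size $\kappa$ is $\mathrm{W}[1]$-complete with parameter $\kappa$~\cite{DF}. Name the vertices by strings of $\lceil\log_2M\rceil$ bits. Create one interval for each of the $r=\binom\kappa2$ pairs of places in the clique, and let its list consist of the concatenated names of all ordered pairs of adjacent vertices. Let $E$ require that each place receives the same name in all its pairs. This selection problem has a solution if and only if the clique exists, and $N=O(\kappa^2\log M)$.

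Lemma~\ref{lem:reduction} gives an instance in which $m=3r+2$, $n\varphi=O(N^4)$, and $q$ is polynomial in $M$ and $\kappa$. Since $(\ln M)^s\leqslant s!\,M$ for every positive integer $s$, the factor $(n\varphi)^{f(m)}$ is at most $M$ times a computable function of $\kappa$. The clique problem would therefore be fixed-parameter tractable.
\end{proof}

\section{Remaining open problems}

Our results leave the following questions for one pool and a bounded number of inputs.
\begin{enumerate}
\item What is the smallest exponent of $q$ for an arbitrary exact algorithm, if any polynomial dependence on $n$ and $\varphi$ is allowed? Theorem~\ref{thm:tight} settles the exponent for universal families, but Theorem~\ref{thm:hard} does not determine its rate of growth for other methods.
\item Can the factor $n^m$ in Theorem~\ref{thm:linear} be lowered to $n^{m-1}$, up to logarithms, while the dependence on $q$ remains linear?
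\item Does a bound like that of Theorem~\ref{thm:main}(b) hold when arcs may bypass the pool?
\end{enumerate}

\end{document}
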